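\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ep}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}{\bar\rho}

\title{Tabular Learning for the Whittle Index without Indexability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QWI is a two time-scale $Q$-learning algorithm for the Whittle index of a discounted restless bandit. It is known to converge when the arms are indexable and both step sizes are square summable. We remove both hypotheses without changing the algorithm. For generic problems, indexable or not, and from every initial condition, each index estimate converges almost surely to a subsidy at which the optimal action switches from active to passive. Under random initialisation every such subsidy is reached with positive probability, so the limit is deterministic if and only if the arms are indexable. We also find the exact requirement on regular step sizes $\beta_n=o(\alpha_n)$. The Whittle indices are learnt almost surely on all problems if and only if $\alpha_n\to0$ and $\beta_n\log n\to0$, whereas the $Q$-values need $\alpha_n\log n\to0$.
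\end{abstract}

\section{Introduction}

Many resource allocation problems are Markov decision processes built from small components that share a budget. A standard model is the Restless Multi-Armed Bandit Problem (RMABP) \cite{whittle}, in which $N$ arms evolve as controlled Markov chains and only $M$ may be active at a time. The problem is PSPACE-hard \cite{pt}. Whittle's heuristic pays each arm a subsidy for being passive, and ranks a state by the subsidy at which its optimal action switches. It is defined for \emph{indexable} arms, those in which this switch happens only once.

When the dynamics are unknown, the indices have to be learnt. After an early scheme of Fu et al.\ \cite{fu}, Avrachenkov and Borkar \cite{ab} gave a convergent algorithm for the average reward, which runs $Q$-learning with steps $\alpha_n$ and tunes the subsidy with smaller steps $\beta_n$. Robledo, Borkar, Ayesta and Avrachenkov \cite{qwi} developed its discounted counterpart, QWI. Their main theorem gives almost sure convergence to the Whittle indices when the arms are indexable, $\beta_n=o(\alpha_n)$, and both sequences are square summable but not summable.

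Related work includes a finite-time analysis with neural networks \cite{xiong}, constant step sizes \cite{mittal}, and synchronous QWI in a latent environment \cite{marble}. All of it concerns indexable arms, in the last case after averaging over the environment. Avrachenkov, Borkar and Shah \cite{abs} avoid indexability by learning a different index. Since indexability depends on the kernel that the learner does not know, it is natural to ask what QWI itself does without it. We know of no earlier answer.

The general theory of stochastic approximation does not settle the question. The two time-scale convergence theorem of Borkar \cite{borkar}, and its recent extension to unprojected iterates with Markov noise \cite{mahadevan}, assume a unique attracting equilibrium. They also obtain convergence of the slow iterate from that of the fast one. The classical results on avoiding unstable equilibria \cite{pemantle,bd} need a smooth drift and noise in the unstable direction. Qiu et al.\ \cite{qiu} relax these requirements for one sequence of step sizes and almost every initial point. In QWI there are two sequences, the slow update has no noise of its own, and every equilibrium lies on a kink of the Bellman operator.

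This paper strengthens the convergence theorem of \cite{qwi} in three steps. Theorem~\ref{t1} proves boundedness, and convergence to the set of indifference subsidies, without indexability or square summability. Theorem~\ref{t2}, our main result, identifies exactly which of these subsidies can be the limit, and so gives a converse to the theorem of \cite{qwi}. Theorem~\ref{t3} shows that our step-size condition is necessary. The proofs are in the appendices.

\section{Restless Markovian Bandits}

\subsection{Problem formulation and relaxation}

There are $N$ arms with finite state spaces and given initial states. Exactly $M$ are activated at each step, where $0<M<N$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We omit the label $i$ of the arm where possible, and $\|\cdot\|$ is the maximum norm.

Let $z_n=(s_n,a_n)\in S\times\{0,1\}$ be the state and action of an arm at time $n$, with $a_n=1$ meaning active. Given the past and the current actions, the arms independently draw their next state $s_{n+1}$ and reward $R_n$ from a law that depends only on their own $z_n$. We write $p(\cdot|z)$ for the law of the next state and $r(z)$ for the mean reward, and assume $|R_n|\le\bar r$.

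Relaxing the budget with a subsidy $\lambda$ for passivity leaves one Bellman equation per arm. With $u(s,a)=1-a$, it reads
\[
Q^*_\lambda(z)=r(z)+\lambda u(z)+\gamma\sum_s p(s|z)V^*_\lambda(s),
\qquad V^*_\lambda(s)=\max_aQ^*_\lambda(s,a).
\]
The map $\lambda\mapsto Q^*_\lambda$ is piecewise affine and $H$-Lipschitz.

\subsection{Whittle index}

The action gap at a state $x$ and its zero set are
\[
D_x(\lambda)=Q^*_\lambda(x,1)-Q^*_\lambda(x,0),\qquad Z_x=\{\lambda:D_x(\lambda)=0\}.
\]
Comparison with the arm whose rewards are zero gives $|V^*_\lambda(s)-H\lambda^+|\le H\bar r$. Hence
\begin{equation}\label{far}
|D_x(\lambda)+\lambda|\le2H\bar r,
\end{equation}
and $Z_x$ is not empty. The arm is \emph{indexable} if $\{x:D_x(\lambda)\le0\}$ increases with $\lambda$. It is \emph{strictly indexable} if each $Z_x$ is a single point, the Whittle index of $x$. This is the setting of \cite{qwi}, where the index is defined as the solution of $D_x(\lambda)=0$; see \cite{ggk} for a comparison of definitions.

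A zero is \emph{falling} if $D_x$ is positive just to its left and negative just to its right. It is \emph{rising} if the signs are reversed. Let $Z_x^\downarrow$ be the set of falling zeros.

\begin{definition}
An RMABP is \emph{non-degenerate} if
\begin{itemize}
\item[(N1)] the sets $Z^i_x$, over all arms $i$ and states $x$, are finite and pairwise disjoint;
\item[(N2)] for each rising zero $\lambda$ of each $D_x$, and both actions $a$, the variable $R_n+\gamma V^*_\lambda(s_{n+1})$ has positive variance given $z_n=(x,a)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{zeros}
(a) If the sets $Z_x$ of an arm are finite and pairwise disjoint, every zero is rising or falling. The arm is then indexable if and only if each $Z_x^\downarrow$ is a single point.

(b) Fix $\gamma$ and kernels none of whose rows is a point mass, and let the rewards be deterministic. The problem is non-degenerate for all reward vectors outside a finite union of hyperplanes.
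\end{lemma}

\begin{proof}
(a) The computation is akin to the marginal work identities of \cite{nino}. Fix $\lambda^*\in Z_x$. For $\lambda$ near $\lambda^*$, each $s\ne x$ has a unique optimal action $\pi(s)$. Put
\[
\psi(z)=\gamma p(x|z),\qquad (P_xY)(z)=\gamma\sum_{s\ne x}p(s|z)Y(s,\pi(s)),
\]
so that $Q^*_\lambda=r+\lambda u+V^*_\lambda(x)\psi+P_xQ^*_\lambda$. Let $\hat r_a,g_a,h_a$ be the $(x,a)$ entries of $(\mathrm{Id}-P_x)^{-1}$ applied to $r,u,\psi$ respectively. The number $h_a$ is the expected discount at the first return to $x$, so $0\le h_a\le\gamma$.

We have $Q^*_\lambda(x,a)=\hat r_a+\lambda g_a+h_aV^*_\lambda(x)$. Hence $V^*_\lambda(x)=\max_a\varphi_a$, where $\varphi_a=(\hat r_a+\lambda g_a)/(1-h_a)$, and
\[
D_x=(1-h_0)(\varphi_1-\varphi_0)^+-(1-h_1)(\varphi_0-\varphi_1)^+ .
\]
The affine function $\varphi_1-\varphi_0$ vanishes at $\lambda^*$, but not identically, as $Z_x$ is finite. Thus, with $\kappa_a=g_a/(1-h_a)$, either $\kappa_1>\kappa_0$ and the zero is rising, or $\kappa_1<\kappa_0$ and it is falling. The two types alternate, and by \eqref{far} the first and last zeros are falling. The arm is indexable exactly when no zero is rising.

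(b) The action gap at $x$ of a deterministic stationary policy $\pi$ has the form $F_x^\pi(r)-\lambda G_x^\pi$, with $F_x^\pi$ linear and $G_x^\pi$ independent of $r$. Changing $r(x,1-\pi(x))$ changes $F_x^\pi(r)$, but changes no other gap and no value of $\pi$. For each $\lambda$, one of these finitely many policies is optimal.

An infinite $Z_x$ therefore forces $F_x^\pi(r)=0$ for some $\pi$. A common zero of two gaps forces a pair of linearly independent linear forms in the rewards to lie on a fixed line through the origin. So does a zero $\lambda$ at which $V^*_\lambda(s)=V^*_\lambda(s')$ for some $s\ne s'$, because the values of $\pi$ are an invertible linear image of its on-policy rewards. This gives finitely many proper subspaces, outside which (N1) and (N2) hold.
\end{proof}

\section{Learning the Whittle indices}

\subsection{Tabular QWI algorithm}

For each arm and each reference state $x$, QWI keeps a table $Q^x_n$ and an estimate $\lambda_n(x)$. Only the entry $z_n$ of the table changes at step $n$:
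\begin{align}
Q^x_{n+1}(z_n)&=(1-\alpha_n)Q^x_n(z_n)+\alpha_n\Big(R_n+u(z_n)\lambda_n(x)+\gamma\max_aQ^x_n(s_{n+1},a)\Big),\label{qup}\\
\lambda_{n+1}(x)&=\lambda_n(x)+\beta_n\big(Q^x_n(x,1)-Q^x_n(x,0)\big).\label{lup}
\end{align}
With probability $\epsilon$ the algorithm explores, activating a uniformly random set of $M$ arms. Otherwise it activates the $M$ arms whose current states have the largest estimates. We assume throughout:
\begin{itemize}
\item[(A1)] $\epsilon\in(0,1]$, and in each arm every state can be reached from every other under some sequence of actions;
\item[(A2)] the steps are deterministic, $\alpha_n\in(0,1]$ is non-increasing, $\beta_n\ge0$, $\sum_n\beta_n=\infty$ and $\beta_n/\alpha_n\to0$.
\end{itemize}
In place of square summability we use the condition
\begin{equation}\label{S}
\alpha_n\to0,\qquad \sum_{n:\,\beta_n>0}e^{-c/\beta_n}<\infty\quad\text{for every }c>0.
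\end{equation}
Its second part holds if $\sum_n\beta_n^q<\infty$ for some $q>0$, or if $\beta_n\log n\to0$.

\begin{theorem}[Convergence of QWI on any arm]\label{t1}
Assume \eqref{S}. For any initial values, almost surely the iterates are bounded and the limit points of $\lambda_n(x)$ form an interval contained in $Z_x$. If $Z_x$ is finite, $\lambda_n(x)$ therefore converges to some $\lambda_\infty(x)\in Z_x$. On a strictly indexable arm this limit is the Whittle index.

Moreover $\|Q^x_n-Q^*_{\lambda_n(x)}\|\to0$ in probability, and almost surely if $\sum_ne^{-c/\alpha_n}<\infty$ for every $c>0$.
\end{theorem}

Call the steps \emph{regular} if there are an integer $d\ge1$ and a positive non-increasing sequence $\rho_n\to0$ such that $\beta_n/(\rho_n\alpha_n)\to1$ along the multiples of $d$, and $\beta_n=0$ otherwise. Polynomial schedules are regular. So is the schedule used in \cite{qwi}, with $d=50$ and $\rho_n\sim1/\log n$.

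\begin{theorem}[The possible limits]\label{t2}
Let the steps be regular and satisfy \eqref{S}, and let the problem be non-degenerate. If $\epsilon=1$, the disjointness in (N1) is needed only within each arm.
\begin{itemize}
\item[(a)] For any initial values, almost surely $\lambda^i_\infty(x)\in Z_x^{i,\downarrow}$ for all $i$ and $x$.
\item[(b)] Suppose that $\alpha_0<1$ and that the joint law of the initial tables and estimates has full support. Then the vector $(\lambda^i_\infty(x))_{i,x}$ takes each value in $\prod_{i,x}Z_x^{i,\downarrow}$ with positive probability. In particular, it is almost surely constant if and only if every arm is indexable.
\end{itemize}
\end{theorem}

\begin{theorem}[Exact step-size conditions]\label{t3}
Let the steps be regular, and consider all problems with strictly indexable arms that satisfy (A1).
\begin{itemize}
\item[(a)] The estimates converge almost surely to the Whittle indices on all these problems if and only if $\alpha_n\to0$ and $\beta_n\log n\to0$.
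\item[(b)] The estimates and the tables both converge almost surely to their correct values on all these problems if and only if $\alpha_n\log n\to0$.
\end{itemize}
\end{theorem}

\subsection{Observations and practical implications}

For strictly indexable arms and square summable steps, Theorem~\ref{t1} gives the conclusion of \cite{qwi}. Assumption (A1) makes the required exploration explicit, and monotonicity of $\alpha_n$ takes the place of the regularity condition (C1) in the appendix of that paper. Boundedness of the iterates is part of what we prove.

The exponential condition in \eqref{S} is familiar for a single time-scale \cite{ky,benaim}. Here it is needed for the slow steps only. The tables may make large excursions infinitely often, but the excursions carry too little $\beta$-weight to move the estimates.

By Theorem~\ref{t2}, convergence of one run of QWI is no evidence of indexability. On the other hand, two runs with different limits on a non-degenerate problem certify that an arm is not indexable.

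Theorem~\ref{t2} covers identical arms when $\epsilon=1$, which is the exploration mode of the experiments in \cite{qwi}. It does not cover identical arms with $\epsilon<1$, because their ranking need not settle. Theorem~\ref{t1} has no such restriction.

\section{Examples}

\subsection{A non-indexable problem}

Take three states $x,y,w$ and $\gamma=0.9$. With probability $1/6$ the next state is uniform. Otherwise $(x,1)$ leads to $y$, $(x,0)$ leads to $w$, and $y,w$ stay where they are. The only non-zero rewards are $r(x,1)=7$ and $r(w,1)=3$.

The uniform jump adds the same constant to all $Q$-values, so the gaps are those of the deterministic arm with discount $3/4$. They are $D_y=-\lambda$, $D_w=3-\lambda$ and
\[
D_x(\lambda)=7-\lambda+3\big(\lambda^+-\max\{3,\lambda\}\big).
\]
Thus $Z_x=\{-2,1,7\}$. Only the zero $1$ is rising, and (N2) holds because $V^*_1(w)-V^*_1(y)=8$. Take copies of this arm, $\epsilon=1$ and steps as in Theorem~\ref{t2}. Then $\lambda_n(x)$ converges almost surely to $-2$ or to $7$, from any initial values. With Gaussian initial values and $\alpha_0<1$, both limits occur.

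\subsection{A two-state problem}\label{two}

Take states $x,y$ with reward $0$ at $x$ and $1$ at $y$. From either state, the next state is $y$ with probability $3/4$ if the arm is active and $1/4$ if it is passive. Then $V^*_\lambda(y)-V^*_\lambda(x)=1$, and both gaps equal $\gamma/2-\lambda$.

Let $\alpha_n=1/\log\log(n+16)$ and $\beta_n=\alpha_n/\sqrt{n+1}$. Neither sequence is square summable. By Theorem~\ref{t1} and Proposition~\ref{spell}, the estimate $\lambda_n(x)$ converges to $\gamma/2$ with probability one, while the table $Q_n^x$ converges with probability zero.

\section{Conclusions}

On non-degenerate problems QWI converges whether or not the arms are indexable, and indexability is exactly what makes its limit unique. For regular steps with separated time-scales, $\alpha_n\to0$ and $\beta_n\log n\to0$ is the exact condition for learning the indices. We have not studied rates, or the reward of the policy learnt on non-indexable arms. It also remains open whether a rising zero can attract the estimates in a degenerate problem.

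\appendix

\section{Proof of Theorem~\ref{t1}}

Fix an arm and a reference state $x$, and drop $x$ from $Q_n^x$, $\lambda_n(x)$ and $D_x$. Put $\Delta_n=Q_n(x,1)-Q_n(x,0)$. By induction,
\begin{equation}\label{runmax}
\|Q_n\|\le\max\Big\{\|Q_m\|,\ H\big(\bar r+\max_{m\le i<n}|\lambda_i|\big)\Big\},\qquad n>m.
\end{equation}

Let $\F_n$ be the history just before the actions at time $n$ are chosen. Each action has conditional probability at least $\epsilon_0=\epsilon\min\{M,N-M\}/N$, and this appendix uses nothing else about the choice of actions. Let $K=|S|$, let $p_0$ be $\epsilon_0$ times the least positive transition probability, and set
\[
c_0=\frac{p_0^K}{4K},\qquad \vartheta=\gamma+(1-\gamma)e^{-c_0}<1.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the problem. For a set $I$ of times, $\alpha(I)$ and $\beta(I)$ are the sums of the steps over $I$. The \emph{mass} that $I$ gives to a pair $z$ is $\sum_{n\in I}\alpha_n\one\{z_n=z\}$.

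\subsection{Epochs}

Given a starting time $m$, put $t_0=m$ and let $\Ep_j=[t_j,t_{j+1})$ be the shortest interval from $t_j$ with $\alpha(\Ep_j)\ge1$. We call $\Ep_j$ epoch $j$. Then $\alpha(\Ep_j)\le1+\alpha_m\le2$, and $\sup_j\beta(\Ep_j)\to0$ as $m\to\infty$.

A statement holds \emph{with high probability} (w.h.p.) if its conditional probability given $\F_m$ is at least $1-o(1)$ as $m\to\infty$, with a deterministic $o(1)$. Such a statement almost surely holds for infinitely many $m$.

A rule that labels epochs good or bad is \emph{rare} if the label of epoch $j$ is $\F_{t_{j+1}}$-measurable and
\[
\PP(j\text{ is bad}\mid\F_{t_j})\le C_1e^{-c_1/\alpha_{t_j}},
\]
with $C_1,c_1>0$ independent of $m$ and $j$. Epoch $j$ is \emph{$k$-clear} if $j\ge k$ and epochs $j-k,\dots,j$ are good.

\begin{lemma}\label{rare}
Fix a rare rule, $k\ge0$ and $\delta>0$. W.h.p., for every finite interval $I\subset[m,\infty)$,
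\[
\beta\{n\in I:\text{the epoch of $n$ is not $k$-clear}\}\le\delta(1+\beta(I)).
\]
\end{lemma}

\begin{proof}
Let $I_j=[t_j,t_{j+k+1})$ and $w_j=\beta(I_j)$. An epoch that is not $k$-clear lies in $I_0$, or in $I_j$ for some bad $j$. Take $m$ so large that all $w_j\le\min\{1,\delta\}/2$.

Call $j$ \emph{steady} if $\alpha_{t_{j+k+1}}\ge\alpha_{t_j}/2$. Along the unsteady indices in a residue class modulo $k+1$, the value $\alpha_{t_j}$ at least halves each time. So the sum of $\alpha_{t_j}$ over unsteady $j$ is at most $2(k+1)\alpha_m$. As $e^{-c_1/\alpha}\le\alpha/c_1$, w.h.p.\ no unsteady epoch is bad.

Split the indices into consecutive groups $G$ with $1\le\sum_{j\in G}w_j\le2$. Let $\beta_G$ be the largest $\beta_n$ on $\bigcup_{j\in G}I_j$, and let $\theta=c_1/(8(k+1)\beta_G)$. If $j\in G$ is steady, $I_j$ has at most $4(k+1)/\alpha_{t_j}$ elements, so $\theta w_j\le c_1/(2\alpha_{t_j})$. Using $e^t-1\le te^t$,
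\[
\EE\big[e^{\theta w_j\one\{j\text{ bad}\}}\mid\F_{t_j}\big]\le\exp\big(\theta w_jC_1e^{-c_1/(2\alpha_m)}\big).
\]
Let $\delta'=\delta/(2k+6)$. For large $m$, iterated conditioning and Markov's inequality give
\[
\PP\Big(\sum_{j\in G\text{ steady and bad}}w_j>\delta'\ \Big|\ \F_m\Big)\le e^{-\theta\delta'/2}=e^{-c/\beta_G},
\]
where $c>0$ does not depend on $G$ or $m$. Each time belongs to at most $k+1$ of the $I_j$. These bounds therefore sum to at most $(k+1)\sum_{n\ge m}e^{-c/\beta_n}$, which tends to zero by \eqref{S}.

Finally, the indices $j$ for which $I_j$ meets $I$ are consecutive, and their $w_j$ sum to at most $(k+1)(1+\beta(I))$. They meet at most $(k+3)(1+\beta(I))$ groups, each of which contributes at most $\delta'$. Adding $w_0\le\delta/2$ completes the proof.
\end{proof}

\subsection{The fast time-scale}

The next lemma is the standard contraction argument for asynchronous $Q$-learning \cite{ts,em}.

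\begin{lemma}\label{contr}
Suppose that for $n_0\le n<n_1$ a table $U_n$ changes only at $z_n$, by
\[
U_{n+1}(z_n)=(1-\alpha_n)U_n(z_n)+\alpha_n(\omega_n+\xi_n).
\]
Assume $|\omega_n|\le\gamma\|U_n\|+\eta$, and $|\sum_{n\in I}\alpha_n\one\{z_n=z\}\xi_n|\le\eta$ for every $z$ and every subinterval $I$. If $[n_0,n_1)$ contains $J$ disjoint intervals that each give every pair mass at least $c_0$, then
\[
\|U_{n_1}\|\le\vartheta^J\|U_{n_0}\|+3H\eta .
\]
\end{lemma}

\begin{proof}
Let $U'_n$ solve the same recursion with $\omega_n=0$ and $U'_{n_0}=0$. Summation by parts gives $\|U'_n\|\le\eta$. The table $U''=U-U'$ solves the recursion with $\xi_n=0$, and $|\omega_n|\le\gamma\|U''_n\|+2\eta$.

A bound $\|U''_n\|\le b+2H\eta$ with $b\ge0$ therefore persists. While it holds, each visit to $z$ multiplies $(|U''_n(z)|-\gamma b-2H\eta)^+$ by at most $1-\alpha_n$. After each of the $J$ intervals, $b$ can thus be replaced by $\vartheta b$.
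\end{proof}

We need to track slightly more general recursions than \eqref{qup}. Let $\iota\in\{0,1\}$, and let $\Phi Y(s)=\max_{a\in A(s)}Y(s,a)$ for non-empty sets $A(s)\subset\{0,1\}$. Consider
\begin{equation}\label{aux}
Y_{i+1}(z_i)=(1-\alpha_i)Y_i(z_i)+\alpha_i\big(\iota R_i+u(z_i)y_i+\gamma\Phi Y_i(s_{i+1})\big).
\end{equation}
Let $Y^*(y)$ be the solution of $Y=\iota r+yu+\gamma\sum_sp(s|\cdot)\Phi Y(s)$. It is $H$-Lipschitz in $y$, and has norm at most $H(\iota\bar r+|y|)$.

\begin{lemma}\label{track}
For each $\delta>0$ there are an integer $J$ and a rare rule, depending only on the samples, with the following properties for large $m$. Every good epoch gives every pair mass at least $c_0$. If $n$ lies in a $J$-clear epoch $j$, and \eqref{aux} holds between times $t_{j-J}$ and $n$ with
\[
\max\{\iota,\|Y_i\|,|y_i|\}\le B,\qquad|y_{i+1}-y_i|\le B\beta_i,
\]
then $\|Y_n-Y^*(y_n)\|\le\delta B$.
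\end{lemma}

\begin{proof}
Let $\zeta_n$ range over the bounded martingale differences
\[
\one\{z_n=z\}(R_n-r(z)),\qquad\one\{z_n=z\}(\one\{s_{n+1}=s\}-p(s|z)).
\]
Given $\eta>0$, call an epoch good if it gives every pair mass at least $c_0$, and $|\sum_{n\in I}\alpha_n\zeta_n|\le\eta$ for every $\zeta$ and each of its subintervals $I$. Since $\sum_{\Ep_j}\alpha_n^2\le2\alpha_{t_j}$, the maximal Azuma inequality shows that failure of the second requirement is rare.

For the first, cut the epoch into blocks of $K$ steps. By (A1), the $i$th complete block visits $z$ with conditional probability at least $p_0^K$, and then contributes at least $\alpha_{t_j+iK}$. These weights sum to at least $(1-K\alpha_{t_j})/K$, and their squares sum to at most $2\alpha_{t_j}$. Azuma's inequality applies again, so the rule is rare.

Put $y=y_{t_{j-J}}$ and $Y^*=Y^*(y)$. Apply Lemma~\ref{contr} to $U_i=Y_i-Y^*$, with
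\begin{align*}
\omega_i&=\gamma(\Phi Y_i-\Phi Y^*)(s_{i+1})+u(z_i)(y_i-y),\\
\xi_i&=\iota(R_i-r(z_i))+\gamma\Big(\Phi Y^*(s_{i+1})-\sum_sp(s|z_i)\Phi Y^*(s)\Big).
\end{align*}
Each $\one\{z_i=z\}\xi_i$ is a fixed linear combination of the $\zeta_i$, with coefficients $O(B)$. Hence
\[
\|Y_n-Y^*(y_n)\|\le CB\big(\vartheta^J+(J+1)\eta+\beta([t_{j-J},n))\big).
\]
Choose $J$ large, then $\eta$ small, then $m$ large.
\end{proof}

\subsection{The slow time-scale}\label{slow}

If $B\ge1$ bounds $\|Q_n\|$ and $|\lambda_n|$, Lemma~\ref{track} applies to QWI with $2B$ in place of $B$. It controls $|\Delta_n-D(\lambda_n)|\le2\|Q_n-Q^*_{\lambda_n}\|$ on clear epochs. On the other epochs this error is $O(B)$, and we use Lemma~\ref{rare}. So for each $\delta>0$, w.h.p.,
\begin{equation}\label{key}
\Big|\lambda_{n_2}-\lambda_{n_1}-\sum_{n_1\le n<n_2}\beta_nD(\lambda_n)\Big|\le\delta B\big(1+\beta([n_1,n_2))\big)
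\end{equation}
for all $m\le n_1\le n_2$ and every $B\ge1$ that bounds the iterates on $[m,n_2)$. Fix a path on which, for each rational $\delta>0$, this holds for infinitely many $m$.

\emph{Boundedness.} As in \cite{mahadevan}, we control the table by the running maximum of the slow iterate. Take $\delta\le1/(16H)$ and a corresponding $m$ such that $\beta_n\le1/(32H)$ for $n\ge m$. If $\lambda_n$ is unbounded, there are times $n$ at which $\Lambda=|\lambda_n|=\max_{i\le n}|\lambda_i|$ is arbitrarily large. Suppose $\lambda_n=\Lambda$; the other sign is symmetric.

By \eqref{runmax} we may take $B=2H\Lambda$. Let $n'\ge m$ be the last time before $n$ with $\lambda_{n'}\le\Lambda/2$, and let $I=(n',n)$. By \eqref{far}, $D(\lambda_i)\le-\Lambda/4$ on $I$. The step at $n'$ is at most $\Lambda/8$, so \eqref{key} gives the contradiction
\[
\tfrac12\Lambda\le\lambda_n-\lambda_{n'}\le\tfrac18\Lambda-\tfrac14\Lambda\beta(I)+\tfrac18\Lambda(1+\beta(I))\le\tfrac14\Lambda .
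\]
Thus some $B$ bounds all the iterates.

\emph{Limit points.} Suppose $D\ge c>0$ on a real interval $\mathcal J$, and let $\varrho>0$. Choose $\delta$ with $\delta B\le\min\{c/2,\varrho/4\}$, and then $m$ such that all later increments of $\lambda_n$ have size at most $\varrho/4$. If $\lambda_n\in\mathcal J$ throughout $[n_1,n_2)\subset[m,\infty)$, then
\begin{equation}\label{barrier}
\lambda_{n_2}-\lambda_{n_1}\ge\tfrac12c\,\beta([n_1,n_2))-\tfrac14\varrho .
\end{equation}
So after time $m$ the sequence neither stays in $\mathcal J$ forever, nor crosses downwards a subinterval of $\mathcal J$ of length $\varrho$.

If $D(y)>0$, apply this to $\mathcal J=[y-2\varrho,y+2\varrho]$ with $\varrho$ small. After a visit to $[y-\varrho,y+\varrho]$ later than $m$, the sequence leaves $\mathcal J$ at the top and never returns to $[y-\varrho,y+\varrho]$. So $y$ is not a limit point, and the same holds if $D(y)<0$. The limit points form an interval because the increments tend to zero.

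\emph{Tables.} Fix a large $m$. Epoch $j$ is $J$-clear with probability tending to one as $j\to\infty$. If $\sum_ne^{-c/\alpha_n}<\infty$ for all $c>0$, then by Borel--Cantelli only finitely many epochs are bad. Both assertions about the tables now follow from Lemma~\ref{track}. \qed

\section{Proof of Theorem~\ref{t2}}

For part (a) we compare two runs that receive different samples for a bounded time and the same samples afterwards. The difference passes from the tables to the estimates and then grows, so both runs cannot converge to a rising zero.

\subsection{Reduction to a fixed ranking}

By Theorem~\ref{t1} and (N1), the ranking of the numbers $\lambda_n^i(x)$ is eventually constant. If $\epsilon=1$, the ranking plays no role. Under a fixed ranking the joint state of the arms is a finite Markov chain, which eventually enters a recurrent class.

For each time $m_0$ and each ranking, consider the process that follows QWI until $m_0$ and chooses its greedy actions by that ranking afterwards. Drive these countably many processes by the same randomness. Almost surely the true run coincides with one of them whose joint state at $m_0$ is recurrent. After conditioning on $\F_{m_0}$, it suffices to prove (a) when the ranking is fixed and the joint chain is irreducible. Appendix~A still applies, and constants may now depend on this chain and on $d$.

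Let $\mu(z)>0$ be the stationary frequency of the pair $z$ in the arm under study. Fix a rising zero $\lambda^*$ of $D_x$, write $Q^*,V^*$ for the corresponding values, and use the notation in the proof of Lemma~\ref{zeros}(a). For $\kappa_0\le v\le\kappa_1$,
\begin{equation}\label{sigma}
g_1-g_0+(h_1-h_0)v=(1-h_1)(\kappa_1-v)+(1-h_0)(v-\kappa_0)\ge\sigma,
\end{equation}
where $\sigma=(1-\gamma)(\kappa_1-\kappa_0)>0$.

Let $\xi_n=R_n+u(z_n)\lambda^*+\gamma V^*(s_{n+1})-Q^*(z_n)$, and let $e_z$ be the unit table at $z$. The $\xi_ne_{z_n}$ are bounded martingale differences. By the ergodic theorem, the averages of their conditional covariances converge to $\Sigma=\mathrm{diag}(\mu(z)\mathrm{Var}(\xi_n|z_n=z))$. Under these two conditions, the martingale central limit theorem \cite[Corollary~3.1]{hh} gives, from any joint state,
\begin{equation}\label{clt}
L^{-1/2}\sum_{i=n}^{n+L-1}\xi_ie_{z_i}\ \Rightarrow\ \mathcal N(0,\Sigma)\qquad(L\to\infty).
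\end{equation}
By (N2), the diagonal entries of $\Sigma$ at $(x,0)$ and $(x,1)$ are positive.

\subsection{Two runs on the same samples}

Let $(Q_n,\lambda_n)$ and $(Q'_n,\lambda'_n)$ be adapted solutions of \eqref{qup}--\eqref{lup} with the same samples from time $m$ on. Put
\[
q_n=Q_n-Q'_n,\qquad l_n=\lambda_n-\lambda'_n,\qquad v_n(s)=\max_aQ_n(s,a)-\max_aQ'_n(s,a).
\]
Then $v_n(s)$ lies between $q_n(s,0)$ and $q_n(s,1)$, and
\begin{equation}\label{diff}
\begin{aligned}
q_{n+1}(z_n)&=(1-\alpha_n)q_n(z_n)+\alpha_n\big(u(z_n)l_n+\gamma v_n(s_{n+1})\big),\\
l_{n+1}&=l_n+\beta_n\big(q_n(x,1)-q_n(x,0)\big).
\end{aligned}
\end{equation}
A run is \emph{$\eta$-close} at time $n$ if $\|Q_n-Q^*\|+|\lambda_n-\lambda^*|\le\eta$. We always take $\eta\le1$ so small that $\pi(s)$ is then the unique maximiser at each $s\ne x$.

Let $\br_j=\rho_{t_j}/d$. By regularity, for large $m$,
\begin{equation}\label{rho}
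\br_{j+1}/2\le\beta(\Ep_j)\le2\br_j .
\end{equation}
Let $W(q)$ be the $(x,1)$ entry minus the $(x,0)$ entry of $(\mathrm{Id}-P_x)^{-1}(q/\mu)$, where the division is entrywise. Since $P_xe_{(x,a)}=0$,
\begin{equation}\label{W}
W(e_{(x,1)})=1/\mu(x,1),\qquad W(-e_{(x,0)})=1/\mu(x,0).
\end{equation}
In the spirit of the decoupling transformations for linear two time-scale schemes \cite{kt}, define
\[
\tilde l_j=l_{t_j}+\br_jW(q_{t_j}),\qquad B_j=\max_{t_j\le n\le t_{j+1}}(\|q_n\|+|l_n|).
\]
On every epoch, $|\tilde l_{j+1}-\tilde l_j|\le C\br_jB_j$. On most epochs we can be more precise.

\begin{lemma}\label{core}
For each small $\delta>0$ there are $\eta>0$ and a rare rule, with constants independent of the two runs, such that the following holds for large $m$. If epoch $j$ is good and both runs are $\eta$-close throughout it, then
\[
\tilde l_{j+1}-\tilde l_j=\br_j\sum_{n\in\Ep_j}\alpha_n\big[(g_1-g_0)l_n+(h_1-h_0)v_n(x)\big]+O\big((\delta\br_j+\br_j-\br_{j+1})B_j\big).
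\]
The implied constant does not depend on $\delta$.
\end{lemma}

\begin{proof}
For a pair $z$ and a state $s$, put
\[
\chi_n^{z,s}=\one\{z_n=z,s_{n+1}=s\}-\mu(z)p(s|z),\qquad f_n^{z,s}=u(z)l_n+\gamma v_n(s)-q_n(z).
\]
We first show that
\begin{equation}\label{avg}
\sum_{n\in\Ep_j}\alpha_n\chi_n^{z,s}f_n^{z,s}=O(\delta B_j).
\end{equation}
The difficulty is that $v_n(x)$ can jump by an amount of order $B_j$ when $\Delta_n$ changes sign. We use the noise to show that this seldom happens.

\emph{The rule.} By the ergodic theorem, choose $L_1$ such that, from any joint state,
\[
\EE\max_{z,s}\Big|\sum_{i=n}^{n+L_1-1}\chi_i^{z,s}\Big|\le\delta L_1/2 .
\]
Put $A=L_1/\delta$. Cut the epoch into blocks of length $L_2$, a multiple of $L_1$ chosen below, and cut each block into cells of length $L_1$. In a block starting at $n_0$, define
\[
X_n=\frac{\Delta_{n_0}}{\alpha_{n_0}}+\sum_{n_0\le i<n}\big(\one\{z_i=(x,1)\}-\one\{z_i=(x,0)\}\big)\xi_i .
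\]
Call a cell \emph{critical} if $|X_n|\le A$ at its first time. By \eqref{clt}, $\PP(|X_{n_0+i}|\le A\mid\F_{n_0})\to0$ as $i\to\infty$, uniformly in $X_{n_0}$ and in the joint state. So for a large enough $L_2\ge1/\delta$, the variable
\[
\Psi=\sum_{\text{cells}}\Big(\max_{z,s}\Big|\sum_{n\in\text{cell}}\chi^{z,s}_n\Big|+L_1\one\{\text{the cell is critical}\}\Big)\in[0,2L_2]
\]
of a block has conditional mean at most $\delta L_2$.

Call the epoch good if $\sum\alpha_{n_0}\Psi\le4\delta$, where the sum is over its complete blocks. For small $\alpha_{t_j}$ we have $\sum\alpha_{n_0}L_2\le3$, so this rule is rare by Azuma's inequality. Take $\eta\le1/L_2$.

\emph{Proof of \eqref{avg}.} Discard the incomplete last block and the blocks with $\alpha_{n_0+L_2}<(1-1/L_2)\alpha_{n_0}$. By geometric summation, their steps $\alpha_n$ add up to at most $2L_2^2\alpha_m\le\delta$. On any other block, $\alpha_n=\alpha_{n_0}(1+O(1/L_2))$, and closeness gives $\Delta_n/\alpha_{n_0}=X_n+O(1)$.

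Consider a non-critical cell of such a block. On it $X_n$ varies by $O(L_1)=O(\delta A)$. Hence $\Delta_n$ keeps one sign, and $|\Delta_n|\ge A\alpha_{n_0}/2$. The quantities $l_n$, $q_n$ and $v_n(s)=q_n(s,\pi(s))$ for $s\ne x$ vary by $O(L_1\alpha_mB_j)=O(\delta B_j)$. For $v_n(x)$ there are two cases.
\begin{itemize}
\item If $B_j<A\alpha_{n_0}/4$, the gap of the second run has the same sign as $\Delta_n$. Then $v_n(x)=q_n(x,a)$ for one fixed $a$, and it varies by $O(\delta B_j)$.
\item If $B_j\ge A\alpha_{n_0}/4$, each of the two tables varies by $O(L_1\alpha_{n_0})=O(\delta B_j)$, and hence so does $v_n(x)$.
\end{itemize}
On these cells, replace $\alpha_n$ by $\alpha_{n_0}$ and $f_n^{z,s}$ by its first value. On critical cells use $|f_n^{z,s}|\le2B_j$. The sum in \eqref{avg} is then at most $CB_j(\delta+\sum\alpha_{n_0}\Psi)$ in absolute value, as required.

\emph{Conclusion.} Let $\bar f_n(z)=\sum_sp(s|z)f_n^{z,s}$. By \eqref{diff} and \eqref{avg},
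\[
(q_{t_{j+1}}-q_{t_j})/\mu=\sum_{\Ep_j}\alpha_n\bar f_n+O(\delta B_j).
\]
By closeness, $\bar f_n=l_nu+v_n(x)\psi-(\mathrm{Id}-P_x)q_n$. Writing $\hat q_n=q_n(x,1)-q_n(x,0)$, we obtain
\[
W(q_{t_{j+1}})-W(q_{t_j})=\sum_{\Ep_j}\alpha_n\big[(g_1-g_0)l_n+(h_1-h_0)v_n(x)-\hat q_n\big]+O(\delta B_j).
\]
The increments of $\hat q_n$ are $O(\alpha_nB_j)$, and $\alpha_n$ is monotone. So the sum of $\alpha_n\hat q_n$ over the multiples of $d$ in $\Ep_j$ is $1/d$ times the full sum, up to $O(\alpha_mB_j)$. By regularity,
\[
l_{t_{j+1}}-l_{t_j}=\br_j\sum_{\Ep_j}\alpha_n\hat q_n+O\big((\delta\br_j+\br_j-\br_{j+1})B_j\big).
\]
Adding $\br_j$ times the previous display proves the lemma.
\end{proof}

\subsection{Rising zeros are avoided}

Suppose that $\lambda_n\to\lambda^*$ with positive probability. Then for some $B_0\ge1$ the event
\[
\mathcal C=\Big\{\lambda_n\to\lambda^*,\ \sup_n(\|Q_n\|+|\lambda_n|)\le B_0\Big\}
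\]
has positive probability.

Put $\tau=1/(200H)$. We fix a large integer $T$, and then a $\delta>0$ that is small in terms of $T$. The constants $C$ below depend on neither. Take $\eta$ from Lemma~\ref{core}, and $J$ from Lemma~\ref{track} with accuracy $\min\{\delta,\eta/(4B_0)\}$. An epoch is now good if it is good for both lemmas; this rule is again rare. Finally, $m$ will tend to infinity.

\medskip\noindent\emph{Step 1: two continuations.}
Let $e=e_{(x,1)}$ if $h_1\ge h_0$, and $e=-e_{(x,0)}$ otherwise. By \eqref{W}, $W(e)\ge1$. Let $K'$ be the number of joint states. The Gaussian law in \eqref{clt} charges every neighbourhood of each point $ke$, for $k=0,\dots,K'$. Fix $L$ so large that, from every joint state and for each such $k$, the normalised sum in \eqref{clt} is within $\delta$ of $ke$ with positive probability.

For each $k$, some final joint state has positive probability on this event, and two values $k>k'$ must share one. So for each starting joint state we have two sets of $L$-step sample paths. They end in the same joint state, and their normalised sums are within $\delta$ of $ke$ and $k'e$ respectively. Let $p_*>0$ be a lower bound on the probabilities of all these sets.

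\medskip\noindent\emph{Step 2: the coupling.}
We let $m\to\infty$ along a sequence for which
\begin{equation}\label{flat}
\rho_{t_T}/\rho_{m-L}\to1,\qquad\alpha_m/\alpha_{m-L}\to1 .
\end{equation}
To find one, consider the epochs from a fixed starting time. There are arbitrarily late stretches of $2T+3$ epochs over which $\rho_n$ changes by a factor arbitrarily near one. Otherwise $\rho_n$ would decay geometrically in the number of epochs, and $\sum\beta_n$ would be finite. The first epoch of such a stretch contains an $n$ with $\alpha_{n+L}/\alpha_n$ near one. Indeed, if all these ratios were at most $1-c$, the steps of that epoch would sum to at most $L/c$ times its first step, which is eventually less than one. Take $m=n+L$.

Construct two runs that agree until time $m-L$. During $[m-L,m)$, condition their samples on the first and the second set of Step~1 respectively. From time $m$ on, give them common unconditioned samples. The law of each run has density at most $1/p_*$ with respect to the original law.

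There are numbers $\eta_m\to0$ such that, on $\mathcal C$ and outside an event $\mathcal N_m$ of probability $o(1)$, the original run is $\eta_m$-close on $[m-L,t_T]$ and satisfies $|\lambda_n-\lambda^*|\le\eta_m$ for all $n\ge m$. This follows from Lemma~\ref{track}, because $[m-L,t_T]$ meets a bounded number of the epochs from a fixed starting time.

Choose $\mathcal A_m\in\F_{m-L}$ with $\PP(\mathcal A_m\triangle\mathcal C)\to0$. The probability that $\mathcal A_m$ occurs and one of the two runs is outside $\mathcal C\setminus\mathcal N_m$ is at most $2(\PP(\mathcal A_m\setminus\mathcal C)+\PP(\mathcal N_m))/p_*=o(1)$. So with probability at least $\PP(\mathcal C)-o(1)$, both runs lie in $\mathcal C\setminus\mathcal N_m$. By Lemma~\ref{track}, both are then $\eta$-close on every $J$-clear epoch.

Let $G_j$ be the number of good epochs among $0,\dots,j-1$. W.h.p.\ the first $T$ epochs are good, the conclusion of Lemma~\ref{rare} holds with $k=2J$, and
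\begin{equation}\label{geo}
\sum_{j\ge T}\vartheta^{G_j}\le\frac{2\vartheta^T}{1-\vartheta}.
\end{equation}
For \eqref{geo}, note that $\EE[\vartheta^{G_j}\mid\F_m]\le(\vartheta+C_1e^{-c_1/\alpha_m})^j$. Hence the non-negative sum $\sum_j(\vartheta^{G_j}-\vartheta^j)$ has conditional mean $o(1)$.

For large $m$ there is thus an outcome with all these properties. The rest of the argument is deterministic.

\medskip\noindent\emph{Step 3: the difference reaches the estimates.}
Let $b=\alpha_m\sqrt L\,(k-k')$. By Step~1, \eqref{flat} and $\eta_m$-closeness,
\[
\|q_m-be\|\le3\delta b,\qquad |l_m|\le CL^2\rho_m\alpha_m^2=o(\br_0b).
\]
Hence $\tilde l_0\ge(1-C\delta)\br_0b$. Since $\beta([m,t_T))\to0$, induction in \eqref{diff} gives $\|q_n\|\le2b$ and $l_n=o(b)$ on $[m,t_T]$.

If $e=e_{(x,1)}$, the same induction keeps every entry of $q_n$ above $-4\delta b$. If $e=-e_{(x,0)}$, it keeps every entry below $4\delta b$. In both cases $(h_1-h_0)v_n(x)\ge-4\delta b$. Summing Lemma~\ref{core} over the first $T$ epochs and using \eqref{flat}, we get $\tilde l_T\ge(1-CT\delta)\br_0b$.

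Lemma~\ref{contr}, applied to \eqref{diff} with no noise term, gives $\|q_{t_T}\|\le3\vartheta^Tb$. For $T$ large and $\delta$ small it follows that
\[
l_*:=l_{t_T}\ge(1-CT\delta-C\vartheta^T)\br_0b\ge\tfrac12\br_0b>0 .
\]

\medskip\noindent\emph{Step 4: the difference persists.}
Put $\nu_j=3b\vartheta^{G_j}$. By Lemma~\ref{contr} again,
\begin{equation}\label{env}
\|q_n\|\le\nu_j+3H\max_{t_T\le i\le n}|l_i|\qquad(n\in\Ep_j,\ j\ge T).
\end{equation}
By \eqref{geo} and the choice of $T$, we have $\sum_{j\ge T}\br_j\nu_j\le C\vartheta^Tl_*\le\tau l_*$.

Group the epochs $j\ge T$ into consecutive \emph{windows} with $\tau\le\sum\br_j\le2\tau$. By \eqref{rho}, each window $I$ has $\beta(I)\le4\tau$. On the first window, \eqref{diff}, \eqref{env} and induction on $n$ give
\[
|l_n-l_*|\le4\tau l_*+36H\tau l_*\le l_*/2 .
\]
After the first window $\nu_j\le l_*$, because $\nu_j$ is non-increasing.

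\medskip\noindent\emph{Step 5: the difference grows.}
Let a later window start at $n_0$ and end at $n_1$, and put $l=l_{n_0}$. Suppose that
\begin{equation}\label{ind}
l\ge l_*/2,\qquad\max_{t_T\le i\le n_0}|l_i|\le3l .
\end{equation}
By Step~4 this holds for the second window. By \eqref{env} and induction on $n\in[n_0,n_1]$,
\[
\|q_n\|\le11Hl,\qquad|l_n-l|\le88H\tau l\le l/2 .
\]
Call an epoch of the window \emph{usable} if it is $2J$-clear and is not among the first $J$ of the window. By Lemma~\ref{rare} and \eqref{rho}, the $\br_j$ of its other epochs sum to at most $C\delta+(J+1)\br_0$, which is $O(\delta)$ for large $m$.

Let $n$ lie in a usable epoch $j$. Epochs $j-J,\dots,j$ are all $J$-clear, so both runs are $\eta$-close on them. Define $\Phi$ by $A(x)=\{0,1\}$ and $A(s)=\{\pi(s)\}$ for $s\ne x$. On these epochs, $\pm v_i\le\Phi(\pm q_i)$.

Let $Y^\pm_i$ solve \eqref{aux} with $\iota=0$ and $y_i=\pm l_i$, starting from $\pm q_i$ at $i=t_{j-J}$. The update is order preserving, so $\pm q_i\le Y_i^\pm$. The computation in Lemma~\ref{zeros}(a), with zero rewards, gives $\Phi Y^*(y)(x)=\max_ay\kappa_a$. Lemma~\ref{track} with $B=22Hl$ therefore yields
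\[
\kappa_0l_n-C\delta l\le v_n(x)\le\kappa_1l_n+C\delta l .
\]
By \eqref{sigma}, the bracket in Lemma~\ref{core} is at least $(\sigma/2-C\delta)l$ on usable epochs.

Now sum over the window, using $|\tilde l_{j+1}-\tilde l_j|\le C\br_jl$ on the other epochs and $|\tilde l_j-l_{t_j}|\le C\br_0l$ at the two ends. For $\delta$ small and $m$ large,
\[
l_{n_1}-l\ge(\sigma\tau/2-C\delta-C\br_0)\,l\ge\sigma\tau l/4 .
\]
Thus \eqref{ind} passes to the next window, and $l_n$ grows geometrically along the windows. This contradicts the convergence of both runs to $\lambda^*$. By Theorem~\ref{t1} and Lemma~\ref{zeros}(a), part (a) follows.

\subsection{Every falling zero is reached}

We return to the original algorithm. For each arm and state choose a falling zero $\lambda^\circ$, and choose $\varrho>0$ such that the gap of that state has no other zero within $2\varrho$ of $\lambda^\circ$. Let $\mathcal O_m$ be the event that $\|Q_m\|<1$ and $|\lambda_m-\lambda^\circ|<\varrho$ for every arm and reference state.

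We claim that $\PP(\mathcal O_m)>0$. For a fixed sample, the map $(Q_n,\lambda_n)\mapsto(Q_{n+1},\lambda_{n+1})$ is continuous. It is also onto. To see this, prescribe its output. All entries of $Q_n$ other than $t=Q_n(z_n)$ are then known, and $\lambda_n=\lambda_{n+1}-\beta_n\Delta_n$. The term $u(z_n)\lambda_n$ is non-decreasing in $t$, since $u(x,1)=0$. So the right side of \eqref{qup} is continuous in $t$ with slope at least $1-\alpha_n>0$, and takes every value.

With probability $\epsilon^m$ the first $m$ steps all explore, and their samples are then independent of the initial values. Given those samples, the initial values that lead to $\mathcal O_m$ form a non-empty open set. This proves the claim.

On $\mathcal O_m$, and until $|\lambda_n-\lambda^\circ|$ first reaches $2\varrho$, \eqref{runmax} bounds the iterates by a deterministic $B$. Choose $\delta$ as in Section~\ref{slow} for the intervals $[\lambda^\circ-2\varrho,\lambda^\circ-\varrho]$ and $[\lambda^\circ+\varrho,\lambda^\circ+2\varrho]$. For large $m$, \eqref{key} holds for all arms and states with conditional probability at least $1/2$. Then \eqref{barrier} and its mirror image prevent either interval from being crossed outwards, and Theorem~\ref{t1} gives $\lambda_n\to\lambda^\circ$. The last assertion of (b) follows from (a) and Lemma~\ref{zeros}(a). \qed

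\section{Proof of Theorem~\ref{t3}}

Sufficiency in both parts follows from Theorem~\ref{t1}. Necessity follows from the two propositions below, the first being applied to the arm of Section~\ref{two}. Its proof uses atypical stretches of logarithmic length, as in the Erd\H os--R\'enyi law \cite{er}.

\begin{proposition}\label{spell}
Let the steps be regular with $\alpha_n\to0$. Suppose that the rewards at $x$ are deterministic, that $p(x|x,a)>0$ for both $a$, and that $\lambda^*\in Z_x$ satisfies $\Gamma:=r(x,1)-r(x,0)-\lambda^*\ne0$.
\begin{itemize}
\item[(a)] If $\beta_n\log n\not\to0$, then $\PP(\lambda_n\to\lambda^*)=0$.
\item[(b)] If $\alpha_n\log n\not\to0$, then $\PP(\lambda_n\to\lambda^*,\ Q_n\to Q^*_{\lambda^*})=0$.
\end{itemize}
\end{proposition}

\begin{proof}
A \emph{spell} is a sequence of consecutive transitions from $x$ to $x$ with alternating actions. Any $K+\ell$ consecutive steps contain a spell of length $\ell$ with conditional probability at least $p_0^{K+\ell}$. For $\ell_n=\lfloor\log n/(2\log(1/p_0))\rfloor$, this is at least $p_0^Kn^{-1/2}$. So $[n/2,n]$ contains no spell of length $\ell_n$ with probability at most $\exp(-c\sqrt n/\log n)$, for some $c>0$ and all large $n$. By Borel--Cantelli, almost surely it contains such a spell $I_n$ for all large $n$.

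(a) By regularity, $\beta(I_n)\ge(1-o(1))\rho_n\alpha_n\ell_n/d$, which stays away from zero along a subsequence. Suppose $\lambda_n\to\lambda^*$. Then $Q_n$ is bounded, by \eqref{runmax}. Let $Y(0),Y(1)$ solve
\[
Y(a)=r(x,a)+(1-a)\lambda^*+\gamma\max\{Y(0),Y(1)\},
\]
so that $Y(1)-Y(0)=\Gamma$.

Apply Lemma~\ref{contr} on $I_n$ to the two-entry table $Q_i(x,\cdot)-Y$, with no noise term and $\eta=\sup_{i\ge n/2}|\lambda_i-\lambda^*|$. Each epoch inside $I_n$ gives both entries mass at least $1/4\ge c_0$. So there is a $J$, independent of $n$, such that for large $n$ we have $|\Delta_i-\Gamma|\le|\Gamma|/2$ on $I_n$ outside the first $J+1$ epochs that meet it. Those epochs carry $\beta$-weight $o(1)$. Hence the estimate changes across $I_n$ by at least $|\Gamma|\beta(I_n)/2-o(1)$, which contradicts its convergence.

(b) Along a subsequence, the mass that $I_n$ gives to each pair $(x,a)$ stays away from zero. If both iterates converge, each update of $Q_i(x,a)$ during $I_n$ adds $\alpha_i(\Gamma_a+o(1))$, where
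\[
\Gamma_a=r(x,a)+(1-a)\lambda^*-(1-\gamma)V^*_{\lambda^*}(x).
\]
Convergence forces $\Gamma_0=\Gamma_1=0$. But $\Gamma_1-\Gamma_0=\Gamma\ne0$.
\end{proof}

\begin{proposition}
If $\alpha_n\downarrow\alpha_\infty>0$, there is a problem with strictly indexable arms, satisfying (A1), on which the estimates do not converge almost surely to the Whittle indices.
\end{proposition}

\begin{proof}
Choose $L$ such that $\eta:=\gamma^LH<\gamma\alpha_\infty/4$. The states are $x,y,w_1,\dots,w_L$. The pair $(x,0)$ leads to $w_1$, and $(x,1)$ leads to $y$. Under both actions, $y\to w_1\to\dots\to w_L\to x$. The reward at $(y,1)$ is a fair random sign, and all other rewards are zero. All mean rewards vanish, so every gap equals $-\lambda$ and every index is $0$. Take two such arms, $M=1$ and $\epsilon=1$.

Starting from $X_0=U_0=0$, update
\begin{align*}
X_{n+1}&=(1-\alpha_n)X_n+\alpha_nR_n&&\text{when }z_n=(y,1),\\
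U_{n+1}&=(1-\alpha_n)U_n+\alpha_n\gamma X_n^+&&\text{when }z_n=(x,1),
\end{align*}
and leave them unchanged otherwise. The states and actions are independent of the rewards. Given them, $X_n$ is symmetric, and the conditional mean of $|X_n|$ is at least $\alpha_\infty$ after the first visit to $(y,1)$. Hence $\liminf\EE U_n\ge\gamma\alpha_\infty/2$. The same bound holds for the averages $\bar U_n=\sum_{i<n}\beta_iU_i/\sum_{i<n}\beta_i$, which lie in $[0,1]$.

Suppose that $\lambda_n(x)\to0$ almost surely. Each entry of the table is a running average of its targets, so $\limsup\|Q_n\|\le H$. Going backwards along the chain gives $\limsup|Q_n(w_1,a)|\le\eta$. It follows in turn that each of
\[
|Q_n(x,0)|,\quad|Q_n(y,0)|,\quad|Q_n(y,1)-X_n|,\quad|Q_n(x,1)-U_n|
\]
has upper limit at most $\eta$. Since $\sum_{i<n}\beta_i\Delta_i=\lambda_n-\lambda_0$ is bounded, $\limsup\bar U_n\le2\eta$ almost surely. Fatou's lemma then gives $\limsup\EE\bar U_n\le2\eta<\gamma\alpha_\infty/2$, a contradiction.
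\end{proof}

\end{document}
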